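# The Universal Monotone Sample: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen (2015) showed that a single sample of expected size $k\ln n$, drawn from $n$ weighted keys, estimates segment sums of every monotone function of the weights. Each estimate has the error guarantee of a size-$k$ sample dedicated to that function. We derive this guarantee from one elementary identity: the product of the adjusted weights of two different keys has expectation $1$. The identity says that covariances vanish, and summing it over a sample gives the variances. The proof uses no analysis of weighted sampling and no distribution of an order statistic. It covers priority sampling, ppswor and repeated weights together, and it gives the variance exactly. We also show that the general multi-objective bottom-$k$ bound, from which the guarantee was originally deduced, fails as stated, and we give a valid replacement.

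## 1 Introduction

A sample of a large data set is usually drawn before the queries are known. Our data is a set $\mathcal X$ of $n$ keys, where key $x$ has weight $w_x>0$. A query specifies a segment $H\subseteq\mathcal X$ and values $f_x=f(w_x)\ge0$, and asks for
$$\mathsf{sum}(f;H)=\sum_{x\in H}f_x .$$
We write $\mathsf{sum}(f)=\mathsf{sum}(f;\mathcal X)$ and $q^{(f)}(H)=\mathsf{sum}(f;H)/\mathsf{sum}(f)$. Counts, sums, moments, caps and thresholds all use functions from the set $M$ of nonnegative non-decreasing functions.

When $f$ is known in advance, a bottom-$k$ sample weighted by $f$ gives an unbiased estimate whose coefficient of variation (CV, the standard deviation divided by the mean) is at most $1/\sqrt{q^{(f)}(H)(k-1)}$. Multi-objective samples [7] serve several functions by taking a union of coordinated samples. The main result of Cohen [3] concerns the union over all of $M$, the *universal monotone sample*. This sample meets the CV bound for every $f\in M$, has expected size at most $k\ln n$, and can be computed with $O(n+k\log n\log k)$ operations.

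The difficult part is the CV bound. Its known proof has three ingredients.

1. Each key's variance is compared with its variance in a sample dedicated to $f$.
2. The variance in the dedicated sample is bounded. In [3] this uses domination by an Erlang distribution for ppswor, and Szegedy's theorem [11] for priority sampling. Daliri, Freire, Musco, Santos and Zhang [9] later gave a short proof for priority sampling, by bounding the expected reciprocal of the threshold.
3. Covariances are shown to vanish. This is proved for a single sample in [10, 5] and for unions of coordinated samples of sets in [6]. Ting [12] gives a general criterion for sequentially chosen thresholds.

The shortest proof we know of in the literature combines [3], [9] and [6] in this way. We show that the third ingredient, which here takes a few lines, makes the first two unnecessary. A uniform bottom-$k$ sample has $k$ equal adjusted weights, so the square of one of them is the average of its products with the other $k-1$. Its second moment can therefore be read off from the covariance identity. The function $f$ enters only at the end, through a one-line inequality.

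Several of our tools come from earlier work. Conditioning on the other keys is the technique of [10, 5], and integrating out one key at a time appears in [6, 12]. The closest argument to ours is that of [9]. It bounds the reciprocal threshold by counting the $k$ sampled keys, and it obtains the value in Lemma 2.1(c) by a separate calculation. The description of the sample, the size calculation and the lower bound follow [3] and the analysis of all-distances sketches [1, 2], and we reprove them for completeness. Our algorithm is a variant of the scan by random value in [3] that needs no special cases for repeated weights.

### 1.1 Organization

Section 2 gives the definitions and the one lemma we need. Section 3 states and proves the main theorem. Section 4, which the proof does not use, discusses arbitrary sets of objectives.

## 2 Bottom-$k$ sampling

### 2.1 Samples and estimators

Fix an integer $k\ge2$. Each key draws an independent $u_x\sim U(0,1)$, and we ignore the null event that two of these coincide. Priority sampling uses $r_x=u_x$, and ppswor (probability proportional to size, without replacement) uses $r_x=-\ln(1-u_x)$.

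The $f$-*seed* of a key with $f_x>0$ is $r_x/f_x$. Keys with $f_x=0$ have no seed. The *dedicated sample* $S^{(f,k)}$ consists of the keys with the $k$ smallest seeds, or of all keys with seeds if there are fewer than $k$. For a set $F$ of functions, the *multi-objective sample* is $S^{(F,k)}=\bigcup_{f\in F}S^{(f,k)}$, where all the samples use the same $u_x$.

Let $p_x$ be the probability that $x\in S=S^{(F,k)}$, conditioned on $u_y$ for all $y\ne x$. For any values $g_x\ge0$, the estimator of [7, 3] is
$$\widehat{\mathsf{sum}}(g;H)=\sum_{x\in S\cap H}\frac{g_x}{p_x}. \tag{1}$$
The *disparity* of two functions with the same support is $\rho(f,g)=\max_x(f_x/g_x)\cdot\max_x(g_x/f_x)$, with maxima over that support. CV bounds are stated for positive sums.

### 2.2 Adjusted weights of uniform samples

For a set $A$ of keys, let $\tau(A)$ be the $(k+1)$st smallest value $u_y$ with $y\in A$, and let $\tau(A)=1$ if $|A|\le k$. The *adjusted weight* of $x\in A$ is
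$$a(x,A)=\frac{I[u_x<\tau(A)]}{\tau(A)} .$$

Fix $u_y$ for all $y\neq x$. Let $t$ be the $k$th smallest of these values within $A\setminus\{x\}$, with $t=1$ if $|A|\le k$. Then
$$u_x<\tau(A)\iff u_x<t,\qquad\text{and in this case }\tau(A)=t. \tag{2}$$
So, as a function of $u_x$, the adjusted weight $a(x,A)$ is the uniform density on $(0,t)$.

**Lemma 2.1.** *Let $x\in A$.*

*(a) $\mathsf E[a(x,A)]=1$.*

*(b) If $y\in B$, $y\ne x$, and either $B=A$ or $x\notin B$, then $\mathsf E[a(x,A)\,a(y,B)]=1$.*

*(c) $\mathsf{var}[a(x,A)]=(|A|-k)^+/(k-1)$, where $z^+=\max\{z,0\}$.*

*Proof.* (a) A density integrates to $1$.

(b) As $u_x$ ranges over $[0,t)$, the value $\tau(B)$ does not change: it equals $t$ if $B=A$, and it does not involve $u_x$ if $x\notin B$. Integrating the product over $u_x$ therefore leaves $a(y,B)$ evaluated at $u_x=0$. By (2) applied to $y$ and $B$, this is a density in $u_y$, so it integrates to $1$. (The value $t$ for $y$ remains positive when $u_x=0$, because $k\ge2$.)

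(c) If $|A|\le k$ then $a(x,A)=1$. Otherwise exactly $k$ keys of $A$ have nonzero adjusted weights, and these are equal. Hence
$$(k-1)\,a(x,A)^2=\sum_{y\in A\setminus\{x\}}a(x,A)\,a(y,A).$$
By (b), $\mathsf E[a(x,A)^2]=(|A|-1)/(k-1)$. Subtract $1$. ∎

## 3 The universal monotone sample

Define
$$N_x=\{y\mid w_y\ge w_x\},\qquad n_x=|N_x| .$$
For $f\in M$, each key of $N_x$ contributes at least $f_x$ to the total, so
$$n_xf_x\le\mathsf{sum}(f). \tag{3}$$
Equality holds for the threshold function $f(w)=I[w\ge w_x]$.

The following theorem contains Theorem 6.2 and the quality guarantee of Section 6.3 of [3].

**Theorem 3.1.** *Let $S=S^{(M,k)}$, under priority sampling or ppswor, for any positive weights, distinct or not.*

*(i) Size. We have $\mathsf E[|S|]=\sum_x\min\{1,k/n_x\}\le\sum_{i=1}^n\min\{1,k/i\}$. This is at most $k\ln n$ when $k\ge3$ and $n\ge2$.*

*(ii) Quality. For all $g\ge 0$ and $H$, the estimator (1) is unbiased and*
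$$\mathsf{var}\big[\widehat{\mathsf{sum}}(g;H)\big]=\frac1{k-1}\sum_{x\in H}g_x^2\,(n_x-k)^+ . \tag{4}$$
*For every $f\in M$, and every $g$ with the same support as $f$,*
$$\mathrm{CV}\big[\widehat{\mathsf{sum}}(g;H)\big]\le\sqrt{\frac{\rho(f,g)}{q^{(g)}(H)\,(k-1)}} .$$
*In particular, $\mathrm{CV}[\widehat{\mathsf{sum}}(f;H)]\le1/\sqrt{q^{(f)}(H)(k-1)}$.*

*(iii) Computation. The sample and the values $p_x$ for $x\in S$ can be computed with $O(n+k\log n\log k)$ operations in expectation.*

### 3.1 The sample and its size

We first show that
$$x\in S\iff u_x<\tau(N_x). \tag{5}$$
If $u_x<\tau(N_x)$, then $x$ is in the dedicated sample for $I[w\ge w_x]$. Otherwise there are $k$ keys $y$ with $w_y\ge w_x$ and $r_y<r_x$. For every $f\in M$ with $f_x>0$, these keys have smaller $f$-seeds than $x$, so $x\notin S$.

*Proof of (i).* By (5) and symmetry within $N_x$, we have $\Pr[x\in S]=\min\{1,k/n_x\}$. The $i$th key in non-increasing order of weight has $n_x\ge i$, which gives the first bound.

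Now let $k\ge3$. For $n\ge k$, the sum is at most $k+k\ln(n/k)\le k\ln n$. For $2\le n<k$, it equals $n$, which is also at most $k\ln n$. ∎

The conditions on $k$ and $n$ are implicit in [3] and cannot be dropped. With distinct weights the expected size equals $\sum_i\min\{1,k/i\}$, which exceeds $k\ln n$ when $k\le2$ or $n=1$.

### 3.2 Estimation quality

*Proof of (ii).* By (2) and (5), a sampled key has $p_x=\tau(N_x)$. Thus
$$\widehat{\mathsf{sum}}(g;H)=\sum_{x\in H}g_x\,a(x,N_x),$$
which is unbiased by Lemma 2.1(a). For two different keys with $w_x\le w_y$, either $N_y=N_x$ or $x\notin N_y$. The terms are therefore uncorrelated by Lemma 2.1(b), and Lemma 2.1(c) gives (4).

By (3), every key satisfies
$$n_xg_x\le\max_y\frac{g_y}{f_y}\,\mathsf{sum}(f)\le\rho(f,g)\,\mathsf{sum}(g).$$
So (4) is at most $\rho(f,g)\,\mathsf{sum}(g)\,\mathsf{sum}(g;H)/(k-1)$. Divide by $\mathsf{sum}(g;H)^2$. ∎

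The other quality statements in [3] about this sample follow at once.

**Distinct weights.** Here $(n_x-k)^+f_x\le\sum_{y:\,w_y>w_x}f_y$ for $f\in M$. So (4) is at most $\mathsf{sum}(f)^2/(2k-2)$, and
$$\mathrm{CV}\big[\widehat{\mathsf{sum}}(f;\mathcal X)\big]\le1/\sqrt{2k-2}.$$
This is the constant of [2], quoted in [3] with $2k-1$. Taking $f\equiv1$ and $n\to\infty$ in (4) shows that $2k-2$ is best possible.

**Poisson sampling.** The universal monotone pps sample includes each key independently with probability $\min\{1,k\max_{f\in M}f_x/\mathsf{sum}(f)\}$. By (3) and its equality case, this probability is $\min\{1,k/n_x\}$. The expected size is thus as in (i). The inverse probability estimator has variance $\frac1k\sum_{x\in H}g_x^2(n_x-k)^+$, so (ii) holds with $k$ in place of $k-1$.

### 3.3 Sampling algorithm

The algorithm keeps a cutoff $c$ and a min-heap $Q$ of keys ordered by weight.

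```
Q ← ∅;  c ← 0
for each key x, in increasing order of u_x:
    if w_x > c:
        insert x into Q
        if |Q| = k+1:
            c ← minimum weight in Q
            remove all keys of weight c from Q
            output (y, u_x) for each removed key y ≠ x
output (y, 1) for each key y left in Q
```

*Proof of (iii).* Each step preserves two properties:

- $Q$ is the set of scanned keys of weight greater than $c$, and $|Q|\le k$.
- Either $c=0$, or at least $k+1$ scanned keys have weight at least $c$.

A skipped key $x$ is preceded by $k+1$ keys of $N_x$, so $x\notin S$ by (5). Suppose $y$ is removed while $x$ is processed. Just before the removal, $Q$ is exactly the scanned part of $N_y$. It has $k+1$ keys, of which $x$ came last, so $\tau(N_y)=u_x$. Hence $y\in S$ if and only if $y\ne x$, and then $p_y=u_x$. A key $y$ left at the end has $N_y\subseteq Q$, so $y\in S$ and $p_y=1$. The output is therefore correct.

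Bucket sort orders $n$ independent uniform values in expected time $O(n)$ [8, §8.4]. A skipped key costs $O(1)$, and an inserted key costs $O(\log k)$. When $x$ is inserted, all earlier keys of $N_x$ are in $Q$, so there are at most $k$ of them. By symmetry this has probability at most $(k+1)/n_x$. The expected number of insertions is thus at most $(k+1)(1+\ln n)$. ∎

**Composability.** Suppose the data is split into parts, $u_x$ is a shared hash of $x$, and a repeated key takes its maximum weight. It suffices for each part to keep its inserted keys. Indeed, a key is inserted exactly when at most $k$ keys of $N_x$ precede it. So a key inserted in the run on the whole data is also inserted in a part that holds its maximum weight. Every other key is absent from the merged input or appears with at most its true weight. By induction along the scan, it is skipped again and the two runs agree.

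### 3.4 Lower bound on sample size

We recall the argument of [3]. Consider any sampling scheme that meets the CV bound $1/\sqrt{q^{(f)}(H)k}$ for threshold functions. As in [3], its estimates are unbiased and are zero when no key of $H$ is sampled.

Take $H=\{x\}$ and $f(w)=I[w\ge w_x]$, so that $q^{(f)}(H)=1/n_x$. By Cauchy–Schwarz, the estimate $Y$ satisfies
$$1=\mathsf E[Y]^2\le\Pr[x\in S]\;\mathsf E[Y^2]\le\Pr[x\in S]\,(1+n_x/k).$$
With distinct weights, it follows that
$$\mathsf E[|S|]\ge\sum_{i=1}^n\frac k{k+i}\ge k\ln\frac{n+k+1}{k+1}.$$
This is $\Omega(k\ln n)$ when $k\le n^{1-\epsilon}$ for a fixed $\epsilon>0$.

## 4 General objectives

In [3], the CV bound for $M$ is deduced from Theorem 4.1 there. That theorem asserts the same bound for the estimator (1) with an arbitrary set $F$ of objectives. Its bottom-$k$ case assumes zero covariances, which can fail for a union of weighted samples. The Poisson case is not affected.

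### 4.1 A counterexample

**Theorem 4.1.** *For every $k\ge2$ there is a set $F$ containing the constant function $1$ for which the estimator (1), under priority sampling, has $\mathrm{CV}[\widehat{\mathsf{sum}}(1;\mathcal X)]>1/\sqrt{k-1}$.*

*Proof.* Fix $\lambda>1$ and $n>k$. Let $F$ consist of the function $1$ and, for each key $z$, the function equal to $\lambda$ at $z$ and to $1$ elsewhere. Let $t_x$ be the $k$th smallest $u_y$ with $y\ne x$. The function that favors $x$ samples it exactly when $u_x<\lambda t_x$, and the other functions sample it only if $u_x<t_x$. So $p_x=\min\{1,\lambda t_x\}$, and $Y=\widehat{\mathsf{sum}}(1;\mathcal X)$ has mean $n$.

Let $\sigma<\tau$ be the $k$th and $(k+1)$st smallest of all the values $u_x$. Every key has $p_x\le\lambda\tau$. The first $k$ keys are sampled, and the next one is sampled when $\tau<\lambda\sigma$. Hence
$$Y\ge\frac{k+I[\tau<\lambda\sigma]}{\lambda\tau}.$$
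Given $\tau$, the $k$ smaller values are distributed as independent uniform points in $(0,\tau)$. So $\Pr[\tau<\lambda\sigma\mid\tau]=1-\lambda^{-k}$. Lemma 2.1, applied to $k/\tau=\sum_xa(x,\mathcal X)$, gives $\mathsf E[k^2/\tau^2]=n(n-1)k/(k-1)$. Therefore
$$\mathsf E[Y^2]\ge\gamma(\lambda)\,\frac{n(n-1)k}{k-1},\qquad\text{where}\quad\gamma(\lambda)=\frac{k^2+(2k+1)(1-\lambda^{-k})}{k^2\lambda^2}.$$
We have $\gamma(1)=1$ and $\gamma'(1)=1/k>0$, so we can choose $\lambda$ and $n$ with $\gamma(\lambda)(1-1/n)>1$. Then $\mathsf E[Y^2]>n^2k/(k-1)$, that is, $\mathsf{var}[Y]>n^2/(k-1)$. ∎

For example, $k=2$, $\lambda^2=10/9$ and $n=100$ suffice.

### 4.2 A valid guarantee

The sample $S^{(F,k)}$ does support the claimed bounds if we change the estimator. For each $f\in F$, we store the $(k+1)$st smallest $f$-seed and estimate from the embedded sample $S^{(f,k)}$. The proof of Lemma 2.1 adapts to give the dedicated bounds [3, 11] for both schemes. For priority sampling it is a rearrangement of [9].

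**Theorem 4.2.** *Under priority sampling or ppswor, the estimator (1) applied to $S^{(f,k)}$ is unbiased and has CV at most $\sqrt{\rho(f,g)/(q^{(g)}(H)(k-1))}$ for every $g$ with the support of $f$.*

*If $f=\sum_j\alpha_jf^{(j)}$ is a finite nonnegative combination of functions in $F$, the same combination of their dedicated estimates is unbiased and has CV at most $1/\sqrt{q^{(f)}(H)(k-1)}$.*

*Proof.* Discard the keys with $f_x=0$. If at most $k$ keys remain, the estimate is exact. Otherwise let $\tau$ be the $(k+1)$st smallest seed, and let $\Phi$ be the distribution function of $r_x$. Both $\Phi(z)=\min\{1,z\}$ and $\Phi(z)=1-e^{-z}$ satisfy
$$\frac1{\Phi(z)}-1\le\frac1z\le\frac1{\Phi(z)}.$$

Put $b_x=I[x\in S^{(f,k)}]/\Phi(f_x\tau)$, and let $t$ be the $k$th smallest seed of the other keys. As in (2), $b_x$ is the uniform density of $u_x$ on $(0,\Phi(f_xt))$, and $\tau=t$ on this interval. The proofs of Lemma 2.1(a) and of (b) with $B=A$ then give $\mathsf E[b_x]=\mathsf E[b_xb_y]=1$ for $x\ne y$.

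When $x$ and $y$ are both sampled, $f_x(b_x-1)\le1/\tau\le f_yb_y$. Hence
$$(k-1)f_x\,b_x(b_x-1)\le\sum_{y\ne x}f_y\,b_xb_y .$$
Taking expectations gives $\mathsf{var}[b_x]\le\mathsf{sum}(f)/((k-1)f_x)$. The estimate $\sum_{x\in H}g_xb_x$ thus has variance at most $\rho(f,g)\,\mathsf{sum}(g)\,\mathsf{sum}(g;H)/(k-1)$, which is the first claim.

For the second claim, the triangle inequality and Cauchy–Schwarz bound the standard deviation by
$$\sum_j\alpha_j\sqrt{\frac{\mathsf{sum}(f^{(j)})\,\mathsf{sum}(f^{(j)};H)}{k-1}}\le\sqrt{\frac{\mathsf{sum}(f)\,\mathsf{sum}(f;H)}{k-1}}.\qquad∎$$

## 5 Conclusion

The guarantee of the universal monotone sample follows from two facts: its adjusted weights are uncorrelated, and a uniform bottom-$k$ sample has exactly $k$ equal adjusted weights. For general objectives the first fact fails, and the estimator (1) can be worse than a dedicated one. We leave open how large this loss can be.

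## References

[1] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *J. Comput. System Sci.* 55:441–453, 1997.

[2] E. Cohen. All-distances sketches, revisited: HIP estimators for massive graphs analysis. *IEEE TKDE*, 2015. arXiv:1306.3284.

[3] E. Cohen. Multi-objective weighted sampling. *HotWeb*, 2015. Full version: arXiv:1509.07445. The bottom-$k$ samples used there are those of [4, 10].

[4] E. Cohen and H. Kaplan. Summarizing data using bottom-k sketches. *PODC*, 2007.

[5] E. Cohen and H. Kaplan. Tighter estimation using bottom-k sketches. *VLDB*, 2008.

[6] E. Cohen and H. Kaplan. Leveraging discarded samples for tighter estimation of multiple-set aggregates. *SIGMETRICS*, 2009. arXiv:0903.0625.

[7] E. Cohen, H. Kaplan, and S. Sen. Coordinated weighted sampling for estimating aggregates over multiple weight assignments. *PVLDB* 2, 2009. arXiv:0906.4560.

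[8] T. H. Cormen, C. E. Leiserson, R. L. Rivest, and C. Stein. *Introduction to Algorithms*, 3rd edition. MIT Press, 2009.

[9] M. Daliri, J. Freire, C. Musco, A. Santos, and H. Zhang. Simple analysis of priority sampling. *SOSA*, 2024. arXiv:2308.05907.

[10] N. Duffield, C. Lund, and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *J. ACM* 54(6), 2007.

[11] M. Szegedy. The DLT priority sampling is essentially optimal. *STOC*, 2006.

[12] D. Ting. Adaptive threshold sampling. arXiv:1708.04970.
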